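# An Energy Condition for the Exact Reduction of Lossless Networks with Constant Active Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless power network with constant active power loads is described by differential algebraic equations. Monshizadeh, De Persis, van der Schaft and Scherpen reduced these to explicit ordinary differential equations, for fixed voltages and for as long as all line angles stay below $\pi/2$. We replace this hypothesis on the trajectory by an energy bound on a compatible initial state and the input. Under this bound, both models have unique solutions, which agree for all time. Line angles may exceed $\pi/2$. Load voltages may vary under a class of reactive power laws that includes unity power factor, but not nonzero constant reactive demand. For fixed voltages and steady-state angles below $\pi/2$, the admissible energy is at least $9/10$ of the polytope level known for networks without algebraic constraints, and this factor cannot be raised to $1$. In the same setting we give a closed-form level with an optimal constant, and prove convergence under distributed frequency control below both levels.

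## I. Introduction

Structure preserving models of power networks keep generators and loads at separate buses [2]. When the loads draw constant power, the result is a system of differential algebraic equations (DAE), and it is natural to ask for an equivalent system of ordinary differential equations (ODE). Kron reduction provides one for linear networks [3]. Its nonlinear version in [4] requires strictly monotone edge laws and assumes that the constraints are globally solvable.

For sinusoidal power flows with fixed voltages, Monshizadeh, De Persis, van der Schaft and Scherpen [1] obtained an explicit ODE by means of their projected incidence matrix. Their main result [1, Thm. 6] identifies a solution of the DAE with one of the ODE, provided that it satisfies the security constraint $|\theta_i-\theta_j|<\pi/2$ on every line at all times. They verify this hypothesis near an equilibrium, and leave variable voltages to future work.

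Some hypothesis is needed, because solutions can terminate on the impasse surface, where the load flow Jacobian is singular [5]. Later stability analyses work locally [6] or assume nonsingularity [7]. The tests in [8], [9] exclude singularity at a given state. Singh and Hiskens [10] assess it through the Lyapunov function on the impasse surface, which has to be located for the network at hand.

Two energy levels serve as benchmarks. The first, $c_\Omega$, is the highest level at which the potential well satisfies the security constraint. It is computed by convex programs in [11], [12]. The second, $c_{\mathcal P}\ge 2c_\Omega$, is the highest level at which the well stays in the larger polytope of Vu and Turitsyn [13]. It certifies stability of models without algebraic constraints. To our knowledge, no comparable level has been established for the DAE.

In this paper we subtract an explicit fifth-order term from the potential energy, and show that a barrier of the corrected potential keeps solutions off the impasse surface. This gives the following results.

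- The DAE and the reduced ODE are equivalent on $[0,\infty)$ for compatible initial states behind such a barrier, provided that the initial energy and the energy of the input together stay below it (Theorem 6). No security constraint is imposed on the trajectory or on the steady state. Load voltages may be fixed, or governed by the reactive power law (2d) below.
- Suppose that no two variable-voltage buses are adjacent and that the steady state satisfies the angle bounds of Assumption 2. For fixed voltages this is the setting of [1]. Then the level $\frac9{10}c_{\mathcal P}\ge1.8\,c_\Omega$ is admissible, and so is a closed-form level involving effective resistances (Theorem 9).
- The constant in the closed form is optimal, and the factor $1.8$ cannot be raised above $2$ (Proposition 10). The level $c_{\mathcal P}$ itself does not exclude singularity (Example 11).

Section II introduces the model. Section III establishes two properties of the stored energy. Section IV proves the equivalence and derives explicit levels. Section V treats sharpness, frequency control and a case study, and Section VI concludes.

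## II. Power Network

Consider a connected simple graph with $m$ lines. Its buses are divided into nonempty sets of generators $\mathcal V_G$ and loads $\mathcal V_L$, with $n_g=|\mathcal V_G|$. The incidence matrix is $B=\operatorname{col}(B_G,B_L)$, and $B_L$ has full row rank. The line angles $\eta=B^T\theta$ belong to $\mathcal S=\operatorname{im}B^T$. Open sets and boundaries are taken relative to $\mathcal S$.

The lines are lossless with reactances $X_{ij}>0$, so the injections are
$$p_i=\sum_{j\sim i}X_{ij}^{-1}V_iV_j\sin\theta_{ij},\qquad q_i=\sum_{j\sim i}X_{ij}^{-1}\big(V_i^2-V_iV_j\cos\theta_{ij}\big),\tag{1}$$
where $\theta_{ij}=\theta_i-\theta_j$. The voltages $V_F$ on a possibly empty set $\mathcal V_F\subseteq\mathcal V_L$ of *free* buses are unknowns. All other voltages are positive constants. Put $\Gamma=\operatorname{diag}(\gamma_k)$, where $\gamma_k=X_{ij}^{-1}V_iV_j$ for the line $k=\{i,j\}$. The model is
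$$\dot\theta_G=\omega_G,\tag{2a}$$
$$M\dot\omega_G=-A\omega_G-B_G\Gamma\sin(B^T\theta)+u,\tag{2b}$$
$$0=-B_L\Gamma\sin(B^T\theta)+p^*,\tag{2c}$$
$$q_i=\mu_iV_i-\beta_iV_i^2,\qquad i\in\mathcal V_F.\tag{2d}$$
Here $M$ and $A$ are positive diagonal matrices, $u$ is continuous, and $p^*$ is constant. At each free bus we require $\mu_i,\beta_i\ge0$ and $p_i^*\neq0$.

The case $\mu_i=\beta_i=0$ is a constant power load with unity power factor. Other values describe inductive shunts and the steady-state law of quadratic voltage droop [15]. For $\mathcal V_F=\varnothing$, system (2) is the model of [1].

In a *solution* of (2), the functions $\theta_G,\omega_G$ are continuously differentiable, $\theta_L,V_F$ are continuous, and $V_F>0$.

## III. Stored Energy

### A. A decomposition into virtual lines

Dividing (2d) by $V_i$ gives the linear system
$$(D-N(\eta))V_F=w(\eta).\tag{3}$$
Here $D=\operatorname{diag}(\beta_i+\sum_{j\sim i}X_{ij}^{-1})$. The entry $N_{ij}$ equals $X_{ij}^{-1}\cos\eta_k$ if a line $k$ joins the free buses $i$ and $j$, and is zero otherwise. Finally,
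$$w_i=\mu_i+\sum_{k=\{i,j\},\ j\notin\mathcal V_F}X_{ij}^{-1}V_j\cos\eta_k .$$

The matrix $D-N(0)$ is a proper principal submatrix of a connected Laplacian plus a nonnegative diagonal matrix, so it is positive definite. By the Perron–Frobenius theorem, the nonnegative matrix $D^{-1/2}N(0)D^{-1/2}$ has norm $\varrho<1$. Since $|N(\eta)|\le N(0)$ entrywise, $\|D^{-1/2}N(\eta)D^{-1/2}\|\le\varrho$ for every $\eta\in\mathbb R^m$.

Hence (3) has a unique solution $V_F(\eta)$. It minimizes
$$\tfrac12V_F^TDV_F-\mu^TV_F-\sum_k\gamma_k\cos\eta_k$$
over all real $V_F$. The minimum value is
$$F(\eta)=-\sum_{k\in\mathcal E_0}\gamma_k\cos\eta_k-\tfrac12w^T(D-N)^{-1}w,\tag{4}$$
where $\mathcal E_0$ is the set of lines without a free endpoint. With the voltages evaluated at $V_F(\eta)$, differentiation gives
$$\nabla F=\Gamma\sin\eta,\qquad H:=\nabla^2F=\Gamma\operatorname{diag}(\cos\eta_k)-K^T(D-N)^{-1}K.\tag{5}$$
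Here $K_{ik}=X_{ij}^{-1}V_j\sin\eta_k$ if $i\in\mathcal V_F$ and $k=\{i,j\}$, and the other entries of $K$ vanish.

Although $F$ couples the lines, it is still a positive combination of cosine potentials. The proof is a walk expansion of the kind used for spin systems [14].

**Proposition 1.** *There are a constant $F_0$, a set $\Lambda\subset\mathbb Z^m\setminus\{0\}$ containing at most one vector from each pair $\pm\nu$, and weights $g_\nu>0$ such that*
$$F(\eta)=F_0-\sum_{\nu\in\Lambda}g_\nu\cos(\nu^T\eta).\tag{6}$$
*Moreover, $\sum_\nu g_\nu\|\nu\|_1^d<\infty$ for every $d\ge0$.*

**Proof.** We have
$$w^T(D-N)^{-1}w=\sum_{l\ge0}w^T(D^{-1}N)^lD^{-1}w .$$
The $l$th term is a polynomial of degree at most $l+2$ in the variables $\cos\eta_k$. Its coefficients are nonnegative, and their sum is its value at $\eta=0$, which is $O(\varrho^l)$.

A product $\cos\eta_{k_1}\cdots\cos\eta_{k_s}$ is the average of $\cos(\pm\eta_{k_1}\pm\dots\pm\eta_{k_s})$ over all signs. Thus the $l$th term contributes nonnegative weights of total size $O(\varrho^l)$, on vectors with $\|\nu\|_1\le l+2$. Collecting terms proves both claims. ∎

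We call the elements of $\Lambda$ *virtual lines*. Those whose angle $\nu^TB^T\theta$ depends on $\theta_L$ form the set
$$\Lambda_L=\{\nu\in\Lambda: B_L\nu\ne0\}.$$
For fixed voltages, the virtual lines are the unit vectors $e_k$ with weights $\gamma_k$, and $\Lambda_L$ consists of the lines incident to a load.

**Example 2.** Connect generators 1 and 2 to a load at bus 3, with unit reactances and $V_1=V_2=1$. Let $\eta_k=\theta_k-\theta_3$. If bus 3 is free with unity power factor, then $V_3=\frac12(\cos\eta_1+\cos\eta_2)$ and
$$F=-\tfrac14-\tfrac18\cos2\eta_1-\tfrac18\cos2\eta_2-\tfrac14\cos(\eta_1+\eta_2)-\tfrac14\cos(\eta_1-\eta_2).$$
There are four virtual lines, and the first three belong to $\Lambda_L$. □

### B. A cubic bound for the cosine

Define
$$r(x)=\tfrac1{120}\big(|x|-\tfrac\pi2\big)_+^5,\qquad (t)_+=\max\{t,0\}.$$
In the next lemma, the error $r$ does not depend on the point of contact.

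**Lemma 3.** *For every $y\in\mathbb R$ there is a number $\tau$ with $|\tau|\le1/6$ such that*
$$P_y(x)=-\cos y+(x-y)\sin y+\tfrac12(x-y)^2\cos y+\tau(x-y)^3$$
*satisfies $P_y(x)\ge-\cos x-r(x)$ for all $x\in\mathbb R$.*

**Proof.** By symmetry, assume $y\ge0$. Write $v=x-y$.

First let $y\le\pi/2$, and take the Taylor coefficient $\tau=-\frac16\sin y$. For $v\le0$,
$$-\cos x-P_y(x)=\sin y\,\big(\sin v-v+\tfrac{v^3}6\big)-\cos y\,\big(\cos v-1+\tfrac{v^2}2\big)\le0 .$$
For $v>0$, Taylor's formula and the bound $-\cos t\le(t-\pi/2)_+$ for $t\ge0$ give
$$-\cos x-P_y(x)=-\int_y^x\frac{(x-t)^3}{6}\cos t\,dt\le r(x).$$

Now let $y>\pi/2$, and set
$$\rho(x)=-\tfrac12\int_0^1(1-t)^2\sin\big(y+t(x-y)\big)\,dt,\qquad \tau=\inf_{x'\le y}\rho(x').$$
Then $|\tau|\le1/6$, and Taylor's formula gives
$$-\cos x-P_y(x)=v^3(\rho(x)-\tau).$$
This is nonpositive for $x\le y$.

For $x'\le y<x$, put $s=(x-x')/2$ and $e=x-\pi/2$, so that $0<v<e$. Subtracting the two sines yields
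$$\rho(x)-\rho(x')=\int_0^1(1-t)^2\sin(ts)\,\sin\big(e-(1-t)v-ts\big)\,dt .$$
For all real $\alpha,\alpha'$ we have
$$\sin\alpha\sin\alpha'\le\tfrac12\big(1-\cos(\alpha+\alpha')\big)\le\tfrac14(\alpha+\alpha')^2 .$$
With the substitution $\zeta=(1-t)v$, it follows that
$$v^3\big(\rho(x)-\rho(x')\big)\le\tfrac14\int_0^v\zeta^2(e-\zeta)^2\,d\zeta\le\frac{e^5}{120}=r(x).$$
Taking the supremum over $x'$ completes the proof. ∎

## IV. Reduced Model

Call $\eta\in\mathcal S$ *compatible* if $B_L\nabla F(\eta)=p^*$. By (3) and (5), the constraints (2c)–(2d) say that $\eta$ is compatible and $V_F=V_F(\eta)$. The Jacobian of $B_L\nabla F(B^T\theta)$ with respect to $\theta_L$ is
$$J(\eta)=B_LH(\eta)B_L^T .$$
Wherever $J$ is nonsingular, define
$$B_S(\eta)=B_G\big(I-HB_L^TJ^{-1}B_L\big).$$
This is the projected incidence matrix of [1], with $H$ in place of the diagonal weight matrix. The reduced model is
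$$\dot\eta=B_S^T(\eta)\,\omega_G,\qquad M\dot\omega_G=-A\omega_G-B_G\nabla F(\eta)+u.\tag{7}$$

The next statement follows the argument of [1, Thm. 6 and Prop. 7]. It contains that theorem, because for fixed voltages the security constraint makes $H$ positive definite.

**Proposition 4.** *The following statements hold.*

*(i) If $J(B^T\theta)$ is nonsingular along a solution of (2), then $(B^T\theta,\omega_G)$ solves (7).*

*(ii) Let $(\eta,\omega_G)$ solve (7), with $\eta(0)=B^T\theta(0)$ compatible and $V_F(\eta(0))>0$. Then exactly one solution of (2) starts at $\theta(0)$ and has these line angles and generator frequencies.*

**Proof.** (i) By continuity and the implicit function theorem, $\theta_L$ is locally a smooth function of $\theta_G$. Differentiating the constraint gives
$$\dot\theta_L=-J^{-1}B_LHB_G^T\omega_G,\tag{8}$$
and hence $\dot\eta=B_S^T\omega_G$.

(ii) Since $B_LHB_S^T=0$, the vector $B_L\nabla F(\eta)$ is conserved. Integrating (2a) and (8) gives $\theta$ with $B^T\theta=\eta$, and this choice is forced. At a free bus, $p_i=p_i^*\ne0$ contains $V_i$ as a factor. Therefore $V_i(\eta(t))$ never vanishes, and it remains positive. ∎

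Our aim is to deduce the nonsingularity of $J$ from the initial data and the input.

**Assumption 1.** There are a compatible $\bar\eta$, a constant input $\bar u$, and a vector $\bar\omega_G=\omega^0\mathbf 1$ such that $A\bar\omega_G+B_G\nabla F(\bar\eta)=\bar u$.

The size of $\bar\eta$ is not restricted. Define the potential energy, the total energy and the *corrected potential* by
$$U(\eta)=F(\eta)-F(\bar\eta)-\nabla F(\bar\eta)^T(\eta-\bar\eta),$$
$$W(\eta,\omega_G)=U(\eta)+\tfrac12(\omega_G-\bar\omega_G)^TM(\omega_G-\bar\omega_G),$$
$$\widetilde U(\eta)=U(\eta)-\sum_{\nu\in\Lambda_L}g_\nu\,r(\nu^T\eta).\tag{9}$$
A point $\eta\in\mathcal S$ is compatible exactly when $B_L\nabla U(\eta)=0$.

**Definition 5.** An *enclosure of level $c$* is a bounded open set $\mathcal O\subset\mathcal S$ such that $\widetilde U\ge c$ on $\partial\mathcal O$. The set $\mathcal D=\{\eta\in\mathcal O:U(\eta)<c\}$ is then called a *certified well of level $c$*. □

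This definition does not require solving the load equations or locating the impasse surface.

**Theorem 6.** *Let Assumption 1 hold, and let $\mathcal D$ be a certified well of level $c$. Suppose that $\eta(0)=B^T\theta(0)\in\mathcal D$ is compatible, that $V_F(\eta(0))>0$, and that*
$$W(\eta(0),\omega_G(0))+\tfrac14\int_0^\infty(u-\bar u)^TA^{-1}(u-\bar u)\,dt<c .\tag{10}$$
*Then the following statements hold.*

*(i) The ODE (7) has a unique solution on $[0,\infty)$ with these initial data. It stays in a compact subset of $\mathcal D\times\mathbb R^{n_g}$ on which $J$ is positive definite.*

*(ii) The DAE (2) has a solution on $[0,\infty)$ with these initial data. Every solution on an interval $[0,T)$ with the same data is a restriction of it.*

*(iii) The two solutions have the same $\omega_G$, and $\eta=B^T\theta$ and $V_F=V_F(\eta)$ for all $t\ge0$.*

The proof rests on the following proposition. In a certified well, the matrix $H$ may be indefinite. However, the load equations remove the linear term of $U$ in every load direction. A cubic without a linear term cannot rise on both sides unless its quadratic term is positive. The same elementary fact explains the classical convexity of the oval of a real cubic curve.

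**Proposition 7.** *Let Assumption 1 hold, and let $\mathcal D$ be a certified well.*

*(i) The matrix $J$ is positive definite at every compatible point of $\mathcal D$.*

*(ii) For $\eta\in\mathcal D$, each connected component of $\mathcal D\cap(\eta+\operatorname{im}B_L^T)$ contains exactly one compatible point. This point minimizes $U$ on the component.*

**Proof.** Let $\mathcal O$ be the enclosure and $c$ its level. Since $U\ge\widetilde U\ge c$ on $\partial\mathcal O$, the set
$$\mathcal K_{c'}=\{\eta\in\mathcal O:U(\eta)\le c'\}\tag{11}$$
is compact for every $c'<c$.

(i) Let $\eta\in\mathcal D$ be compatible, and suppose that $x^TJ(\eta)x\le0$ for some $x\ne0$. Put $z=B_L^Tx\ne0$. Then $\nabla U(\eta)^Tz=0$, and $\nu^Tz=0$ for $\nu\in\Lambda\setminus\Lambda_L$.

Expand $U(\eta+tz)$ using (6). For each $\nu\in\Lambda_L$, replace $-\cos$ by the cubic $P_{\nu^T\eta}$ of Lemma 3. The coefficients are summable by Proposition 1, so we obtain a number $\kappa$ such that
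$$\widetilde U(\eta+tz)\le U(\eta)+\tfrac12t^2\,x^TJ(\eta)x+\kappa t^3\qquad\text{for all }t\in\mathbb R .$$
Choose a half-line from $t=0$ on which $\kappa t^3\le0$. Along it, $\widetilde U(\eta+tz)\le U(\eta)<c$. Since $\mathcal O$ is bounded, $\eta+tz$ reaches $\partial\mathcal O$ on this half-line, which is a contradiction.

(ii) Fix $\theta_G$ and consider the gradient flow
$$\dot\theta_L=-B_L\nabla U(B^T\theta).\tag{12}$$
By (11), an orbit starting in a component stays in a compact subset of it. Its limit points are therefore compatible. By (i), each of these is an asymptotically stable equilibrium of (12), so the orbit converges to one of them.

The basins of these equilibria are open and disjoint, and they cover the connected component. Hence there is exactly one. It is the minimizer because $U$ decreases along (12). ∎

**Proof of Theorem 6.** By Proposition 7, system (7) is smooth in the state near the initial point. Consider its unique maximal solution, which is compatible at all times by Proposition 4.

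Write $\tilde\omega=\omega_G-\bar\omega_G$ and $\tilde u=u-\bar u$. From $\dot\eta=B^T(\dot\theta-\omega^0\mathbf 1)$ and $B_L\nabla U=0$ we get $\dot U=\tilde\omega^TB_G\nabla U$. Also $M\dot\omega_G=-A\tilde\omega-B_G\nabla U+\tilde u$. Therefore, as in [1, Prop. 9],
$$\dot W=-\tilde\omega^TA\tilde\omega+\tilde\omega^T\tilde u\le\tfrac14\tilde u^TA^{-1}\tilde u .\tag{13}$$

Thus $W\le c'$, where $c'<c$ is the left side of (10). In particular, $\eta$ cannot reach $\partial\mathcal O$. The solution stays in the set of states with $\eta\in\mathcal K_{c'}$ compatible and $W\le c'$. This set is compact, and $J$ is positive definite on it by Proposition 7. The solution is therefore global, which proves (i).

Proposition 4(ii) now supplies a global solution of (2) satisfying (iii). Any other solution with the same data agrees with it as long as $J$ is nonsingular along that other solution, by Proposition 4. At a first singular time the two would still agree by continuity, contradicting (i). This proves (ii). ∎

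**Remark 8.** Suppose that, after a step in $p^*$, the old line angles lie in a certified well of the new potential. Proposition 7(ii) then provides a compatible state with the same generator angles and no larger energy. Theorem 6 applies from that state if its voltages are positive and (10) holds. Selecting the state by the fast flow (12) follows the singular perturbation view of [16].

Theorem 6 also covers steady states that violate the security constraint. Take a fixed-voltage network with an enclosure of $\bar\eta$ of level $c>0$. Add a line of small weight $\gamma$, and adjust the injections so that the steady-state bus angles are unchanged. The same set of bus angles gives an enclosure of level $c-O(\gamma)$, whatever the angle across the new line. □

### Explicit energy levels

If free buses are adjacent, (9) is in general an infinite series, and we do not give a closed-form level. Otherwise $N=0$, and $\Lambda$ is finite. It consists of

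- $e_k$ for each $k\in\mathcal E_0$;
- $2e_k$ for each line $k$ at a free bus $i$, together with $e_k$ if $\mu_i>0$;
- $e_k\pm e_l$ for distinct lines $k,l$ at the same free bus.

In this case, let
$$\Omega=\{\eta\in\mathcal S:|\nu^T\eta|<\pi/2\text{ for all }\nu\in\Lambda\}.$$
Equivalently, $|\eta_k|<\pi/4$ on lines at a free bus and $|\eta_k|<\pi/2$ on the other lines.

**Assumption 2.** No two free buses are adjacent, and $\bar\eta\in\Omega$.

For fixed voltages, this is the steady-state assumption of [1]. Define
$$\mathcal P=\{\eta\in\mathcal S:\tfrac12(\eta+\bar\eta)\in\Omega\},\qquad c_\Omega=\min_{\partial\Omega}U,\qquad c_{\mathcal P}=\min_{\partial\mathcal P}U .$$
For fixed voltages, $\mathcal P$ is the polytope of [13]. We also use the angle margins and the effective resistances of the linearized network,
$$\epsilon_\nu=\tfrac\pi2-|\nu^T\bar\eta|,\qquad R_\nu=(B\nu)^T\big(BH(\bar\eta)B^T\big)^\dagger B\nu ,$$
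and the function $b(h)=2(\sin h-h\cos h)$.

**Theorem 9.** *Let Assumptions 1 and 2 hold. Then $\{\eta\in\mathcal P:U(\eta)<c\}$ is a certified well for each of the levels*
$$c_1=\tfrac9{10}\,c_{\mathcal P},\qquad c_2=\tfrac23\min_{\nu\in\Lambda}\frac{\epsilon_\nu^2}{R_\nu},\qquad c_3=\tfrac{24}{25}\min_{\nu\in\Lambda} g_\nu\, b(\epsilon_\nu).$$
*Moreover, $c_1\ge1.8\,c_\Omega$, and $\bar\eta$ is the only point of $\mathcal P$ with $B\nabla U=0$. For a tree with fixed voltages, $c_3=0.96\,c_{\mathcal P}=1.92\,c_\Omega$.*

**Proof.** Write $\eta=\bar\eta+2z$, $a_\nu=\nu^T\bar\eta$ and $h_\nu=\nu^Tz$. Then $\mathcal P$ is given by $|a_\nu+h_\nu|<\pi/2$, and
$$U(\eta)=\sum_\nu g_\nu\varphi_{a_\nu}(2h_\nu),\qquad \varphi_a(x)=\cos a\,(1-\cos x)-\sin a\,(x-\sin x).$$

*Scalar estimates.* Let $|a|<\pi/2$, $|a+h|\le\pi/2$ and $h\neq0$, so that $|h|<\pi$. We claim that
$$\varphi_a(2h)\ge2\varphi_a(h)\ge2\cos a\,(1-h\cot h),\tag{14}$$
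$$\varphi_a(2h)\ge\varphi_a(-h),\tag{15}$$
$$r(a+2h)\le|h|^5/120.\tag{16}$$
We shall use the bound
$$1-h\cot h\ge\frac{h^2}3+\frac{h^4}{45}+\frac{2h^6}{945},\tag{17}$$
which holds because the Taylor coefficients of the left side are nonnegative.

By symmetry, take $h>0$. Then $\cos(a+h)\ge0$ gives $\sin a\le\cos a\cot h$. Substituting this into $\varphi_a(h)$ proves the second inequality in (14). The first follows from
$$\varphi_a(2h)-2\varphi_a(h)=2\cos(a+h)(1-\cos h).$$
The same substitution gives
$$\begin{aligned}\varphi_a(2h)-\varphi_a(-h)&=\cos a\,(\cos h-\cos2h)-\sin a\,(3h-\sin h-\sin2h)\\&\ge\cos a\,(1+2\cos h-3h\cot h).\end{aligned}$$
The last expression is nonnegative by (17) and $\cos h\ge1-h^2/2$, which proves (15). Finally, (16) follows from $|a+2h|\le\pi/2+|h|$.

*Behavior along rays.* For $\eta\in\mathcal P\setminus\{\bar\eta\}$,
$$z^T\nabla U(\eta)=2\sum_\nu g_\nu h_\nu\sin h_\nu\cos(a_\nu+h_\nu)>0 .$$
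Hence $B\nabla U(\eta)\ne0$, and $U$ increases along rays from $\bar\eta$ within $\mathcal P$. Any enclosure $\mathcal O\subseteq\mathcal P$ of level $c$ that contains $\bar\eta$ therefore contains $\{\eta\in\mathcal P:U<c\}$. It suffices to construct such enclosures.

If $\bar\eta+2z\in\partial\mathcal P$, then $\bar\eta+z\in\partial\Omega$. Thus (14) gives $c_{\mathcal P}\ge2c_\Omega$.

*The level $c_1$.* Define $\mathcal O$ by
$$|a_\nu+h_\nu|<\pi/2,\qquad|a_\nu-h_\nu/2|<\pi/2\qquad(\nu\in\Lambda).$$
On its closure, each pair $(a,h)=(a_\nu,h_\nu)$ satisfies $|h|\le2\pi/3$ and $\cos a\ge\sin(|h|/2)\ge0.4|h|$. By (14) and (17),
$$\varphi_a(2h)\ge0.8\,|h|^5\Big(\frac1{3h^2}+\frac1{45}+\frac{2h^2}{945}\Big)\ge\frac{|h|^5}{12}.$$
For the last step, the bracket decreases in $h^2$ on $(0,4.4]$ and exceeds $0.107$ at $h^2=4.4$. By (16), $\widetilde U\ge\frac9{10}U$ on the closure of $\mathcal O$.

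At a point of $\partial\mathcal O$, either $\bar\eta+2z$ or $\bar\eta-z$ lies in $\partial\mathcal P$. By (15), $U(\bar\eta+2z)\ge c_{\mathcal P}$ in both cases. Hence $\mathcal O$ is an enclosure of level $c_1$.

*The level $c_2$.* Now define $\mathcal O$ by $|h_\nu|<\epsilon_\nu$ for all $\nu$. On its closure, $\cos a\ge\sin|h|\ge2|h|/\pi$. Since $\frac{4}{45\pi}>\frac1{120}$, the estimates (14), (16) and (17) give
$$\widetilde U(\eta)\ge\tfrac23\sum_\nu g_\nu h_\nu^2\cos a_\nu=\tfrac23\,z^TH(\bar\eta)z .$$
For $z\in\mathcal S$, the Cauchy–Schwarz inequality gives $h_\nu^2\le R_\nu\,z^TH(\bar\eta)z$. On $\partial\mathcal O$ we have $|h_\nu|=\epsilon_\nu$ for some $\nu$, so $\widetilde U\ge c_2$ there.

*The level $c_3$.* On the closure of the same set, (14) gives $\varphi_a(2h)\ge b(|h|)$. The ratio
$$\frac{b(h)}{h^5}=2\int_0^1\frac{t\sin(th)}{h^3}\,dt$$
decreases on $(0,\pi/2]$. It is therefore at least $64/\pi^5$, which exceeds $25/120$. By (16), $\widetilde U\ge\frac{24}{25}\sum_\nu g_\nu b(|h_\nu|)$, and this is at least $c_3$ on $\partial\mathcal O$.

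For a tree with fixed voltages, $\mathcal S=\mathbb R^m$ and the line angles are independent. The minima of $U$ on the two faces of $\mathcal P$ belonging to line $k$ are $\gamma_kb(\pi/2\pm\bar\eta_k)$. The minima on the corresponding faces of $\Omega$ are half as large. Since $b$ increases on $[0,\pi]$, the last assertion follows. ∎

## V. Analysis and Control of the Reduced Model

### A. Sharpness of the levels

We first show that solutions can cease to exist just above $c_2$.

**Proposition 10.** *For every $\kappa>1$ there is a three-bus tree with fixed voltages, satisfying Assumptions 1 and 2, with the following property. For some initial state with $\eta(0)=\bar\eta$ and $W<\kappa c_2$, system (2) with $u=\bar u$ has no solution on $[0,\infty)$.*

**Proof.** Use the graph of Example 2 with all voltages fixed at one. Take $M=I$, $A=\alpha I$ and $\omega^0=0$, and write $\eta=(\sigma+\delta,\sigma-\delta)$. Choose
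$$\bar\delta=\tfrac\pi2-\epsilon,\qquad0<\bar\sigma<\epsilon<\tfrac\pi4,$$
and let $\bar u$ and $p^*$ be the corresponding injections. Then (2) implies
$$\sin\sigma\cos\delta=\sin\bar\sigma\cos\bar\delta>0,\qquad\ddot\delta=-\alpha\dot\delta-\sin\delta\cos\sigma+\sin\bar\delta\cos\bar\sigma .$$
By the first equation, a solution starting at $\bar\delta$ cannot reach $\delta=\pi/2$.

Take $\omega_G(0)=(v,-v)$ with $v>0$. The initial energy is $v^2$, and $\dot\delta(0)=v$. While $\dot\delta>0$ we have $d(\dot\delta^2)/d\delta=2\ddot\delta\le4$, so $\dot\delta^2\le v^2+4\epsilon$. Using $\cos\sigma\le1$ and $2\int_{\bar\delta}^{\pi/2}(\sin s-\sin\bar\delta)\,ds=b(\epsilon)$, we also obtain
$$\dot\delta^2\ge v^2-b(\epsilon)-2\epsilon(1-\cos\bar\sigma)-2\alpha\epsilon\sqrt{v^2+4\epsilon}.$$
If $v^2>b(\epsilon)$, the right side is a positive constant for small $\alpha$ and $\bar\sigma$. A global solution would then reach $\delta=\pi/2$, which is impossible.

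As $\bar\sigma\to0$, the level $c_2$ tends to $\frac23\epsilon^2\sin\epsilon$. The ratio of $b(\epsilon)$ to this number tends to one as $\epsilon\to0$. Choose $\epsilon$ and $v$ with $b(\epsilon)<v^2<\frac23\kappa\epsilon^2\sin\epsilon$, and then take $\alpha$ and $\bar\sigma$ small. ∎

Thus the constant $2/3$ is optimal. In these networks $c_2\le c_{\mathcal P}=2c_\Omega$, so the factor $1.8$ cannot be raised above $2$. The next example shows that the correction in (9) cannot be omitted.

**Example 11.** Take a path of six consistently oriented lines with fixed voltages. Place generators at its ends and loads at the other buses. For small $\delta>0$, let $\gamma_1=1$ and $\bar\eta_1=0$. For $k=2,\dots,6$, let
$$\gamma_k=5\sqrt2\cos\delta,\qquad\bar\eta_k=\arcsin\frac{1-s}{\sqrt2},\qquad s=\tfrac15\tan\delta .$$
Choose the injections so that $\bar\eta$ is a steady state. Since $5\sqrt2\,b(\pi/4)=10(1-\pi/4)>2$, we have $c_{\mathcal P}=2$ for small $\delta$.

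At $\eta=(\pi-\delta,\frac\pi4,\dots,\frac\pi4)\in\mathcal P$, every line flow exceeds its steady-state value by $\sin\delta$. Hence $\eta$ is compatible. The vector $z=(-5,1,1,1,1,1)$ lies in $\operatorname{im}B_L^T$, and $Hz=5\cos\delta\,\mathbf 1\in\ker B_L$. Thus $J(\eta)$ is singular.

With $x=\pi/4-\bar\eta_2=s-s^2/2+O(s^3)$,
$$U(\eta)=1+\cos\delta+25\cos\delta\,\Big(\frac{x^2}2+\frac{x^3}3+O(x^4)\Big)=2-\frac{\delta^3}{30}+O(\delta^4).$$
So the reduced model is undefined at a compatible point of $\mathcal P$ with $U<c_{\mathcal P}$. The factor $9/10$ in Theorem 9 cannot be replaced by $1$. □

### B. Frequency regulation

Consider the distributed averaging controller used in [1],
$$\dot\xi=-L_C\xi-Q^{-1}\omega_G,\qquad u=Q^{-1}\xi.\tag{18}$$
Here $L_C$ is the Laplacian of a connected undirected graph on $\mathcal V_G$, and $Q$ is positive diagonal. The minimizer of $\frac12u^TQu$ subject to $\mathbf 1^Tu+\mathbf 1^Tp^*=0$ is
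$$u^\star=Q^{-1}\bar\xi,\qquad\bar\xi=-\frac{\mathbf 1^Tp^*}{\mathbf 1^TQ^{-1}\mathbf 1}\,\mathbf 1 .$$
The Lyapunov argument of [1, Thms. 10 and 11] now applies throughout a certified well.

**Theorem 12.** *Let Assumption 1 hold, and let $\mathcal D$ be a certified well of level $c$. Let $\eta(0)\in\mathcal D$ be compatible, with $V_F(\eta(0))>0$. Suppose that one of the following holds:*

*(a) $u=\bar u$, and initially $W<c$;*

*(b) $u$ is given by (18), $\bar u=u^\star$, $\omega^0=0$, and initially $W+\frac12\|\xi-\bar\xi\|^2<c$.*

*Then the conclusions of Theorem 6 hold. Moreover, $\omega_G\to\bar\omega_G$, $u\to\bar u$, and $\eta$ approaches the set $\{\eta\in\mathcal D:B\nabla U(\eta)=0\}$. For the wells of Theorem 9, $\eta\to\bar\eta$.*

**Proof.** In case (a), Theorem 6 applies. By (13) and LaSalle's principle, $\omega_G=\bar\omega_G$ on the limit set, and hence $B_G\nabla U=0$ there. Compatibility gives $B_L\nabla U=0$.

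In case (b), put $\tilde\xi=\xi-\bar\xi$. The equality in (13) and the controller (18) give
$$\frac d{dt}\Big(W+\tfrac12\|\tilde\xi\|^2\Big)=-\omega_G^TA\omega_G-\tilde\xi^TL_C\tilde\xi .$$
The proof of Theorem 6 therefore applies to the state $(\eta,\omega_G,\xi)$, with this function in place of $W$.

On the limit set, $\omega_G=0$ and $\tilde\xi=\alpha\mathbf 1$ for a scalar $\alpha$. Hence $B_G\nabla U=\alpha Q^{-1}\mathbf 1$. Since $\mathbf 1^TB_G\nabla U=-\mathbf 1^TB_L\nabla U=0$, we have $\alpha=0$.

In both cases $B\nabla U=0$ on the limit set. The last assertion follows from Theorem 9. ∎

For a tree with fixed voltages, the level $c_3$ is within 4% of the best convergence level for that particular network. Indeed, reflecting the angle of the critical line about the nearer of $\pm\pi/2$ gives a second equilibrium on $\partial\mathcal P$, with energy $c_{\mathcal P}$.

### C. Case study

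Take the graph of Example 2 with all voltages fixed at one. Let the generators share a unit load equally, so that $\bar\eta=(\pi/6,\pi/6)$. Then
$$c_\Omega\approx0.342,\qquad c_3\approx0.657,\qquad c_{\mathcal P}\approx0.685 .$$
The compatible point $(\pi/2,0)$ has energy about $0.470$. So even if one considers only compatible states, the security constraint fails above that level.

The compatible point
$$\eta=\Big(\tfrac{2\pi}3,\ \arcsin\big(1-\tfrac{\sqrt3}2\big)\Big)$$
has a line angle of $120^\circ$ and energy about $0.650<c_3$. Starting there at rest with $u=\bar u$, the DAE and the reduced ODE agree for all time and converge to $\bar\eta$. This holds for all positive diagonal $M$ and $A$. On the other hand, $J=0$ at the compatible point $(5\pi/6,\pi/6)$, whose energy is $c_{\mathcal P}$.

## VI. Conclusions

We have replaced the security constraint in the reduction theorem of [1] by an energy condition on the initial state and the input. Under this condition the reduced model is exact for all time, also when load voltages vary according to (2d). Under Assumption 2 the admissible levels are explicit, and the closed-form level has an optimal constant.

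The best universal multiple of $c_{\mathcal P}$ lies in $[0.9,1)$, and we have not determined it. Other open problems are explicit levels for adjacent free buses, nonzero constant reactive demand, and lossy lines.
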